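# The Horizon of Distribution-Free Open-World Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-set conformal prediction represents all unseen labels by a single symbol. A deployed system must also recognize a new class when that class comes back. We determine for how long this can be done with a distribution-free guarantee. Given $n$ labeled and $m$ unlabeled exchangeable points, any similarity score, and a target miscoverage $\varepsilon$, we construct prediction sets that are valid in finite samples. If some threshold on the score has miscoverage $\eta\le\varepsilon/2$, then with high probability our sets are no larger than the sets at that threshold, as long as $m$ is below a constant multiple of

$$\min\{\varepsilon n^2,\ (\varepsilon/\eta)\,n\log(e+\eta n)\}.$$

This horizon is optimal up to constants. Beyond it, every valid method outputs sets containing half of the data on average, under some distribution for which sets of size one have expected miscoverage at most $\eta$. We also obtain a prediction set for the entire labeling and rate-optimal intervals for the number of new classes. With accurate features, these remain informative far beyond the $n\log n$ limit of Good–Toulmin extrapolation.

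## 1 Introduction

### 1.1 Background and Motivation

A system that identifies faces, animals or database records keeps meeting classes that are absent from its labeled data. Xie, Zhou, Liang, Favaro and Sesia [1] showed how conformal prediction can account for this. Their prediction sets may contain a *joker*, which stands for all unseen labels, and they calibrate its use with a feature-based version of the Good–Turing estimator [2].

The joker settles the first encounter with a new class. When the same individual returns, a useful system should also say which earlier sighting it matches, even though neither sighting has been labeled. This is *open-world* recognition [3], and it is also the task in entity resolution. When most points belong to classes outside the labeled sample, it is nearly the whole task, because the joker alone already has high coverage.

In the closed-set setting, calibration does not expire: about $1/\varepsilon$ labeled points support miscoverage $\varepsilon$ on any number of test points. In the open world, ever rarer classes begin to recur as data accumulate, and errors on these classes are barely visible in the labeled sample. So how many unlabeled points can $n$ labels vouch for? Without features, even the number of new classes cannot be predicted beyond order $n\log n$ further points [4, 5]. We answer the question when features are available but the model that interprets them cannot be trusted.

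### 1.2 Preview of Contributions and Paper Outline

Our main result is that the answer is of order

$$m^*=\min\Big\{\varepsilon n^2,\ \frac{\varepsilon}{\eta}\,n\log(e+\eta n)\Big\},\tag{1}$$

where $\varepsilon$ is the miscoverage to be guaranteed and $\eta\le\varepsilon/2$ is the unknown miscoverage that the model actually achieves. For fixed $\varepsilon$, this is $n\log n$ when $\eta$ is constant, $n^{1+\gamma}\log n$ when $\eta=n^{-\gamma}$ with $0<\gamma<1$, and $n^2$ for a perfect model.

First, after setting up the problem in Section 2, we construct in Section 3 an upper confidence bound for open-world miscoverage. It needs only exchangeability and adapts to $\eta$.

Second, in Section 4 we use this bound to calibrate prediction sets that are efficient up to the horizon (1). We then prove that no method can go further.

Third, in Section 5 we turn any black-box clustering into a prediction set for all the missing labels, which gives rate-optimal intervals for the number of new classes. We extend this to arbitrary pairwise predictions, including ordinal and hierarchical labels. We also show that choosing a good clustering is much easier than certifying it.

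Section 6 discusses limitations. The proofs are collected in Appendix A1.

### 1.3 Related Work

The guarantee in [1] concerns one test point and does not distinguish among new classes. Transductive conformal inference [6] controls errors over a batch, but each error there involves a single test point. Our loss involves pairs of test points and the unknown sizes of their classes. The step from a confidence bound to a calibrated threshold is taken from Bates et al. [7].

Feature-blind extrapolation goes back to Good and Toulmin [8]. Its $n\log n$ horizon is due to [4, 5], and prediction intervals are studied in [9]. Eden et al. [10] improve support estimation with predicted class probabilities, which they assume to be correct up to a constant factor. Interactive proofs [11, 12] allow untrusted advice, but obtain it from a prover who knows the distribution.

The closest result in form is that of Canonne et al. [13] on tolerant identity testing, which is a different problem. Their rate also combines a birthday term with a term proportional to the tolerated error, and their upper and lower bounds differ by a logarithm. Chebyshev weights and moment-matching priors, both used below, come from the literature on distribution properties [14, 15]. Birthday arguments on disjoint violated pairs appear in [16].

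Guarantees for entity resolution have been derived for pairwise metrics from labeled pairs [17], and estimators for per-point metrics from samples of complete true clusters [18]. Here only $n$ random points are labeled, so complete clusters are not available.

## 2 Preliminaries

### 2.1 Setup and Problem Statement

Throughout, $(X_i,Y_i)$, $i\in[N]$, are exchangeable, with $N=n+m$ and $m\ge n$. We observe all the features and the *reference* labels $Y_1,\dots,Y_n$. Labels are nominal. We write

$$t=\frac Nn,\qquad \ell=\ell(\eta)=\log(e+\eta n),\qquad \Delta(\eta)=\frac{\eta t}{\ell}+\frac tn .$$

The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript indicates dependence on the confidence parameter $\alpha\in(0,1)$.

Let $B_i=\{j\in[N]:Y_j=Y_i\}$ be the class of point $i$, and name this class by its first occurrence, $F_i=\min B_i$. For a test point there are three cases:

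- $F_i\le n$: the label occurs in the reference sample.
- $F_i=i$: the class has never appeared before. This value plays the role of the joker.
- $n<F_i<i$: a new class has come back.

A prediction set for $F_i$ is a subset $\hat C_i\subseteq[N]$. The *miscoverage* of $\hat C_1,\dots,\hat C_N$ is

$$L=\frac1N\sum_{i=1}^N\frac{|B_i\setminus\hat C_i|}{|B_i|}.\tag{2}$$

Given the unordered data, the first member of each class is uniformly distributed on that class. Hence, for sets that treat the points symmetrically, $L$ is the conditional expectation of the fraction of points with $F_i\notin\hat C_i$. When the sets form a partition, $1-L$ is the standard B-cubed recall [19]. For a target $\varepsilon\in(0,1)$, we seek small sets satisfying

$$\mathbb P[L\le\varepsilon]\ge1-\alpha.\tag{3}$$

A black-box model supplies real nonconformity scores $S_{ij}$, such as distances between embeddings. The diagonal entry $S_{ii}$ scores the joker. The model may use all $N$ feature vectors and separate training data. We require only that the array $(\mathbb I[Y_i=Y_j],S_{ij})_{i,j}$ be jointly exchangeable.

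Let $L(\tau)$ be the miscoverage of the sets $\hat C_i(\tau)=\{j:S_{ij}\le\tau\}$. An oracle that knows all $N$ labels and targets level $\eta$ would use the threshold

$$\tau_\eta=\min\{\tau\in[-\infty,\infty]:L(\tau)\le\eta\}.$$

### 2.2 From Open-Set to Open-World Calibration

It is convenient to resample the reference data. Draw $n'\sim\mathrm{Poi}(n/2)$ independent uniform elements of $[N]$, and rename the $r$-th distinct value as index $r$. Given the unordered data, each of the $N$ points is then drawn an independent $\mathrm{Poi}(\omega)$ number of times, where $\omega=1/(2t)$. Only reference points are used when $n'\le n$. When $n'>n$, all our procedures return the trivial answer.

Fix a threshold. For a class $B$, define:

- $A_B$, the number of ordered pairs $(i,j)\in B^2$ with $j\notin\hat C_i$;
- $n_B$, the number of draws from $B$;
- $\hat A_B$, the number of ordered pairs of distinct draws that land on a pair counted by $A_B$.

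Then $L=N^{-1}\sum_BA_B/|B|$. Since $\mathbb E[\hat A_B\mid n_B]=n_B(n_B-1)A_B/|B|^2$, every bounded sequence $w$ satisfies a Good–Turing identity for pairs:

$$\mathbb E\big[\hat A_B\,w(n_B-2)\big]=\omega^2A_B\;\mathbb E\big[w(\mathrm{Poi}(\omega|B|))\big].\tag{4}$$

Here expectations are conditional on the unordered data, and terms with $n_B<2$ are zero.

Taking $w(j)=1/(j+1)$ shows that the plug-in estimate $(2/n)\sum_B\hat A_B/(n_B-1)$ underestimates $L$ by $N^{-1}\sum_B(A_B/|B|)e^{-\omega|B|}$ on average. This bias is at most the expected missing mass of the resample, in analogy with Theorem 1 of [1]. Adding a Good–Turing estimate of that mass makes the estimate conservative, but is useless once the missing mass exceeds $\varepsilon$. We need to bound the errors made on unseen classes.

## 3 Bounding the Miscoverage on Unseen Classes

### 3.1 Higher-Order Good–Turing Weights

The next lemma provides weights whose Poisson mean is nonnegative and concentrates on classes with expected count of order $1/k$ or less.

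**Lemma 1.** *For every $k\ge1$ there is an explicit sequence $(q_j)_{j\ge0}$ with $q_0=1$, $|q_j|\le e^{2k}$, and $q_j=0$ for $j>2k-2$, such that $\varphi_k(\lambda)=\mathbb E[q_{\mathrm{Poi}(\lambda)}]$ satisfies*

$$\frac{\mathbb P[\mathrm{Poi}(\lambda)\le2k-2]}{2k^4}\le\varphi_k(\lambda)\le C\min\{1,(k\lambda)^{-2}\},\qquad\lambda\ge0.$$

*Moreover, $\varphi_k(\lambda)\ge c$ for $\lambda\le2/k$.*

Using these weights, define

$$T_k(\tau)=\frac1{\omega^2N}\sum_B\hat A_B\,w_k(n_B-2),\qquad w_k(j)=q_j+\omega\,\frac{1-q_{j+1}}{j+1}.\tag{5}$$

Because $q_0=1$, we have $\mathbb E[w_k(\mathrm{Poi}(\lambda))]=\varphi_k(\lambda)+\omega\{1-\varphi_k(\lambda)\}/\lambda$. By (4), the conditional mean of $T_k(\tau)$ is

$$\mu_k(\tau)=\frac1N\sum_B\frac{A_B}{|B|}\Big[1+(|B|-1)\,\varphi_k(\omega|B|)\Big].\tag{6}$$

Lemma 1 therefore gives, for every data set,

$$L(\tau)\le\mu_k(\tau)\le L(\tau)\,(1+Ct/k).\tag{7}$$

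Two properties of (7) drive our results. The bias has a known sign, which gives validity for an arbitrary model. The bias is also proportional to the model's own error, which lets an accurate model extrapolate further.

### 3.2 A Finite-Sample Confidence Bound

Let $\beta_k=e^{11k}\,t/(\alpha n)$ and define

$$\hat L(\tau)=1\wedge\min_{1\le k\le n}\Big\{T_k(\tau)_++\sqrt{\beta_k\,T_k(\tau)_+}+\beta_k\Big\}.\tag{8}$$

Computing (8) requires only the reference labels and the scores between reference points.

**Theorem 1.** *The following statements hold conditionally on the unordered data, and hence also marginally.*

*(i) If $\tau$ is fixed, or is a permutation-invariant function of the data, then $\mathbb P[L(\tau)\le\hat L(\tau)]\ge1-\alpha$.*

*(ii) Let $b$ be the size of the largest class. For every $\eta\in[0,1]$, with probability at least $1-\alpha$,*

$$\sup_{\tau\ge\tau_\eta}\hat L(\tau)\le\eta+C_\alpha\Big(\eta\min\Big\{b,\frac t\ell\Big\}+\frac tn\Big)\le\eta+C_\alpha\Delta(\eta).$$

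The method knows neither $\eta$ nor $b$.

## 4 Open-World Classification

### 4.1 Calibrated Prediction Sets

Following [7], let $\hat\tau$ be the smallest $\tau$ such that $\hat L(\tau')\le\varepsilon$ for all $\tau'\ge\tau$, with $\hat\tau=\infty$ if there is none. We output the sets $\hat C_i(\hat\tau)$.

**Theorem 2.** *For all $m\ge n$ and all scores, the sets $\hat C_i(\hat\tau)$ satisfy (3), and*

$$\frac1N\sum_{i=1}^N\mathbb P[F_i\in\hat C_i(\hat\tau)]\ge1-\varepsilon-\alpha.$$

*If $\eta+C_\alpha\Delta(\eta)\le\varepsilon$, then*

$$\mathbb P\big[\hat C_i(\hat\tau)\subseteq\hat C_i(\tau_\eta)\text{ for all }i\big]\ge1-\alpha.$$

*In particular, this holds if $\eta\le\varepsilon/2$ and $m\le c_\alpha m^*$.*

For fixed $\varepsilon$ and $m=o(n\log n)$, we may take $\eta=(1-o(1))\varepsilon$. The method then matches the oracle at asymptotically the same level, even if almost all test points belong to unseen classes. For larger $m$, up to $c_\alpha\varepsilon n^2$, it matches the oracle at a stricter level. By Theorem 1(ii), that level is only a constant factor below $\varepsilon$ when the class sizes are bounded.

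### 4.2 Optimality of the Horizon

Let $K$ be the number of classes among all $N$ points. The sets $\hat C_i=\{i\}$, which declare every point new, have miscoverage $L^\circ=1-K/N$. The next result applies to every method, whether or not it thresholds a score.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\alpha\le1/4$, $1/n\le\varepsilon\le1/C$, $0\le\eta\le\varepsilon/2$, and $m\ge Cm^*$. Consider any method, possibly randomized, that satisfies (3) under every i.i.d. distribution. Then there is an i.i.d. distribution under which*

$$\mathbb E[L^\circ]\le\eta\qquad\text{and}\qquad\mathbb E\Big[\frac1N\sum_{i=1}^N|\hat C_i|\Big]\ge\frac N2 .$$

Theorems 2 and 3 identify the horizon (1) up to constants, including its logarithm. The transition is abrupt. Below the horizon, a model whose sets of size one are accurate leads, with high probability, to valid sets of size at most one. Above it, valid sets must in the worst case list half of the data.

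Three weakenings of the problem do not help:

- The lower bound already assumes i.i.d. data.
- It covers methods that only guarantee $\mathbb E[L]\le\varepsilon/4$, by Markov's inequality.
- It covers methods that choose adaptively which $n$ points to label, because the features in its proof are independent of the labels.

## 5 Prediction Sets for the Entire Labeling

### 5.1 Resolving the Joker into Classes

Let $\Pi$ be the partition of $[N]$ into classes. Let $\hat\Pi$ be a black-box clustering computed symmetrically from the features. The partition distance $D=d(\Pi,\hat\Pi)$ is the smallest number of points whose deletion makes the two partitions agree [20].

Compute (8) twice, at level $\alpha/2$ and threshold $0$:

- $\hat L$ uses the true classes and the scores $S_{ij}=\mathbb I[\hat\Pi\text{ separates }i,j]$;
- $\hat L'$ uses the blocks of $\hat\Pi$ as classes and the scores $S_{ij}=\mathbb I[Y_i\ne Y_j]$.

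Set $\hat R=N(\hat L+\hat L')$.

**Theorem 4.** *The set $\{\pi:d(\pi,\hat\Pi)\le\hat R\}$ contains $\Pi$ with probability at least $1-\alpha$. For every $\eta\in[0,1]$,*

$$\mathbb P\big[D\le\eta N,\ \hat R>N\{4\eta+C_\alpha\Delta(\eta)\}\big]\le\alpha.$$

Let $K_n$ be the number of reference classes, so that $U=K-K_n$ is the number of new classes. Two partitions at distance $D$ differ by at most $D$ in their numbers of blocks. Hence $|\hat\Pi|-K_n\pm\hat R$ is a distribution-free prediction interval for $U$. Beyond the Good–Toulmin range, its length cannot be improved.

**Theorem 5.** *There are absolute constants $c,C$ with the following property. Let $\alpha\le1/4$, $\eta\in[0,1]$, $n\ge C$ and $t\ge C\ell$, and let $\hat\Pi$ be the partition into singletons. Consider any interval that covers $U$ with probability at least $1-\alpha$ under every i.i.d. distribution. Under some i.i.d. distribution with $\mathbb E[D]\le\eta N$, its length is at least $cN\min\{1,\Delta(\eta)\}$ with probability at least $1/3$.*

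Consequently, when $\eta\to0$, intervals of length $o(m)$ are attainable for all clusterings with error rate $\eta$ if and only if $m=o(\min\{n^2,n\ell/\eta\})$. In the setting of Theorem 5 we have $D=NL^\circ=N-K$. The term $\Delta(\eta)$ in Theorems 1 and 4 is therefore also optimal for $t\ge C\ell$.

### 5.2 Arbitrary Pairwise Predictions

Many predictions do not form partitions. A face verification system need not be transitive. With ordinal labels one predicts the order of each pair, and with hierarchical labels one predicts the depth of its lowest common ancestor.

In each case, the wrongly predicted pairs form a jointly exchangeable graph on $[N]$, of which we observe the subgraph on $[n]$. Let $D$ be its vertex cover number. This is the smallest number of points whose deletion makes all remaining predictions correct, and it equals the partition distance for clusterings.

**Theorem 6.** *There is a statistic $\hat R$ of the observed subgraph such that $\mathbb P[D\le\hat R]\ge1-\alpha$ for every jointly exchangeable error graph. For every $\eta\in[0,1]$ with $\eta n\ge(\log N)^2$ and $t\ge\ell^2$,*

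$$\mathbb P\big[D\le\eta N,\ \hat R>C_\alpha N\Delta(\eta)\big]\le\alpha.$$

By Theorem 5, this rate is optimal. The construction first uses half of the resample to remove points involved in many errors. It then applies the weights of Lemma 1 to the remaining errors.

### 5.3 Choosing a Clustering Is Easier than Certifying It

**Proposition 1.** *Given $M\ge2$ black-box clusterings $\hat\Pi_1,\dots,\hat\Pi_M$, one can use the reference labels to select an index $\hat a$ such that, with probability at least $1-\alpha$,*

$$\frac{d(\Pi,\hat\Pi_{\hat a})}N\le11\min_a\frac{d(\Pi,\hat\Pi_a)}N+C_\alpha\frac{t\log M}n .$$

A clustering within a constant factor of the best can thus be found for all $m=o(n^2/\log M)$, up to a vanishing additive error and whatever its error rate. The factor $t/\ell$ in the preceding theorems is the cost of knowing that the predictions are good.

## 6 Discussion

Open-world calibration has a finite lifetime. Up to the argument of the logarithm, an accurate model multiplies the classical $n\log n$ horizon by the ratio of the guaranteed error to the actual error, until the birthday limit $\varepsilon n^2$ is reached.

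These results concern rates. The constants in (8) come from Chebyshev's inequality and are too conservative for direct use, and we report no experiments. The lower bounds are worst-case statements, and particular populations can be easier, as Section 2.2 and Theorem 1(ii) show. We do not claim that $\Delta(\eta)$ is the best remainder when $t$ is below a constant multiple of $\ell$. It also remains open whether the two range conditions in Theorem 6 can be removed.

## A1 Mathematical Proofs

Applying an independent uniform permutation to the indices does not change the law of the data. In all upper bounds, we may therefore fix a population of $N$ points and assume that it is indexed in uniformly random order. The resample has the tie pattern of i.i.d. uniform draws, and its distinct values are uniformly random distinct points. It is thus an i.i.d. sample of Poisson size, as claimed in Section 2.2.

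We analyze each statistic as if it could also be computed when $n'>n$. Returning the trivial answer on that event preserves validity. For the efficiency claims, the event has probability at most $e^{-n/6}$. If this exceeds $\alpha/2$, then $n$ is bounded in terms of $\alpha$, and the claims are trivial for large $C_\alpha$. It therefore suffices to prove them with failure probability $\alpha/2$.

### A1.1 Higher-Order Good–Turing Weights

**Proof of Lemma 1.** Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of the first kind. Its expansion at $1$ gives

$$P(\lambda):=\frac{2\{1-\mathrm{Ch}_k(1-\lambda/(2k))\}}{k\lambda}=\sum_{j=0}^{k-1}\frac{2(-\lambda)^j}{k^j(2j+2)!}\prod_{r=1}^j(k^2-r^2).$$

Define $q_j$ by

$$\sum_jq_j\frac{\lambda^j}{j!}=\frac1{1+k^{-4}}\Big[P(\lambda)^2+k^{-4}\sum_{j=0}^{2k-2}\frac{\lambda^j}{j!}\Big].$$

Then $\varphi_k(\lambda)$ is $e^{-\lambda}$ times this polynomial. This gives $q_0=1$, the support of $(q_j)$, and the first lower bound.

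The coefficient of $\lambda^j$ in $P$ has modulus at most $2k^j/(2j+2)!\le k^j/(2j)!$. The coefficient of $\lambda^j/j!$ in $P^2$ therefore has modulus at most

$$\frac{(4k)^jj!}{(2j)!}\le\frac{(2k)^j}{j!}\le e^{2k},$$

and so $|q_j|\le e^{2k}$. The same bound on the coefficients of $P$ gives $|P(\lambda)-1|\le\cosh\sqrt2-2<1/2$ when $k\lambda\le2$. Hence $c\le\varphi_k\le C$ in that range.

It remains to show that $\varphi_k(\lambda)\le C(k\lambda)^{-2}$. For $\lambda\le4k$, the bound $|\mathrm{Ch}_k|\le1$ on $[-1,1]$ gives $|P(\lambda)|\le4/(k\lambda)$. All zeros of $P$ lie in $[0,4k]$, and its leading coefficient has modulus $k^{-k-1}$. Thus, for $\lambda>4k$,

$$|P(\lambda)|\le\frac{(\lambda/k)^k}{k\lambda}\le\frac{e^{\lambda/e}}{k\lambda}.$$

In both cases $e^{-\lambda}P(\lambda)^2\le16(k\lambda)^{-2}$. Finally, for $Z\sim\mathrm{Poi}(\lambda)$,

$$k^{-4}\,\mathbb P[Z\le2k-2]\le k^{-4}\,\mathbb E\Big[\frac{4k^2}{(Z+1)(Z+2)}\Big]\le\frac4{(k\lambda)^2}.\qquad\blacksquare$$

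### A1.2 The Confidence Bound and Calibrated Prediction Sets

For any set $A$ of ordered same-class pairs, define $T(A)$ and $\mu(A)$ by (5) and (6), with $A_B=|A\cap B^2|$. Let $T^*(A)$ be the statistic (5) with $|w_k|$ in place of $w_k$. All three are additive in $A$, and $\mathbb E[T(A)]=\mu(A)$.

**Lemma A1.** *Both $T(A)$ and $T^*(A)$ have variance at most $e^{10k}(t/n)\mu(A)$. Moreover, $\mathbb E[T^*(A)]\le C^k\mu(A)$.*

**Proof.** Both weight sequences have the form $\omega/(j+1)+v(j)$, with $|v(j)|\le\frac54e^{2k}\,\mathbb I[j\le2k-2]$, since $\omega\le1/4$. Fix a class $B$ of size $a$, and put

$$\lambda=\omega a,\qquad g=\frac{1+(a-1)\varphi_k(\lambda)}a .$$

Then $g\ge1/a$. Also $\mathbb P[\mathrm{Poi}(\lambda)\le2k-2]\le4k^4g$, by Lemma 1 if $a\ge2$ and trivially if $a=1$. Together with (4) and $\mathbb E[\omega/(\mathrm{Poi}(\lambda)+1)]\le1/a$, these facts give the bound on $\mathbb E[T^*(A)]$.

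For the variance, the class contributes $\omega V+\hat A_Bv(n_B-2)$ to the sum in (5), where $V=\hat A_B/(n_B-1)$. Let $\theta=A_B/a^2$. Given $n_B=r\ge2$, the ratio $V/r$ is a U-statistic of order two whose kernel takes values in $[0,1]$ and has mean $\theta$. Its variance is at most $2/r$ times that of the kernel [21], so $\mathrm{Var}(V\mid n_B)\le2\theta n_B$. The conditional mean $\theta n_B\mathbb I[n_B\ge2]$ is $2\theta$-Lipschitz in $n_B$. Therefore

$$\mathrm{Var}(V)\le2\theta\lambda+4\theta^2\lambda\le6\omega A_Bg.$$

Next, $\hat A_B\le4k^2$ whenever $v(n_B-2)\ne0$. By (4),

$$\mathbb E\big[\hat A_B^2\,v(n_B-2)^2\big]\le4k^2\cdot\tfrac{25}{16}e^{4k}\cdot\omega^2A_B\cdot4k^4g=25k^6e^{4k}\omega^2A_Bg.$$

Different classes are independent, and $\sum_BA_Bg=N\mu(A)$. The variance is thus at most

$$\frac{2(6\omega+25k^6e^{4k})}{\omega^2N}\,\mu(A)\le201\,k^6e^{4k}\,\frac tn\,\mu(A)\le e^{10k}\,\frac tn\,\mu(A).\qquad\blacksquare$$

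**Proof of Theorem 1.** (i) Given the population, $\tau$ is fixed. By Lemma A1 and Chebyshev's inequality, $T_k\ge\mu_k-\sqrt{\beta_k\mu_k}$ fails with probability at most $\alpha e^{-k}$. Solving the quadratic inequality shows that it implies

$$\mu_k\le(T_k)_++\sqrt{\beta_k(T_k)_+}+\beta_k.$$

A union bound over $k$ and (7) finish the proof.

(ii) Fix $k$. List the same-class pairs missed at $\tau_\eta$ in decreasing order of score, and let $\bar\mu=\mu_k(\tau_\eta)$. For $\tau\ge\tau_\eta$, the missed pairs form an initial segment of this list.

Let $G$ be a positive integer. Isolate the pairs at which the cumulative value of $\mu$ first reaches each positive multiple of $\bar\mu/G$. This cuts the list into at most $2G+1$ consecutive pieces. Each piece is either a single pair or is *light*, meaning that it has $\mu\le\bar\mu/G$.

Every initial segment consists of an initial union $A'$ of whole pieces, followed by part of at most one light piece $A''$. Its statistic is at most $T(A')+T^*(A'')$. Choose $G=\lceil kC^k\rceil$ so that $\mathbb E[T^*(A'')]\le\bar\mu/k$ for every light piece. Apply Chebyshev's inequality to these at most $4G+2$ statistics. With probability at least $1-\alpha/2$,

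$$\sup_{\tau\ge\tau_\eta}T_k(\tau)\le\bar\mu+\frac{\bar\mu}k+2\sqrt{\frac{(8G+4)e^{10k}\,t\,\bar\mu}{\alpha n}}\le\Big(1+\frac2k\Big)\bar\mu+\frac{C^kt}{\alpha n}.$$

Since $\sqrt{\beta_kx}\le x/k+k\beta_k$, it follows that

$$\sup_{\tau\ge\tau_\eta}\hat L(\tau)\le\Big(1+\frac5k\Big)\bar\mu+\frac{C^kt}{\alpha n}.$$

We now consider two choices of $k$.

- For $k=1$, we have $\varphi_1(\lambda)=e^{-\lambda}$, so (6) gives $\bar\mu\le b\eta$.
- For $k=\lceil c_0\ell\rceil$, inequality (7) gives $\bar\mu\le\eta(1+Ct/\ell)$. If $c_0\le1/2$ is a small enough absolute constant, then $k\le n$ and $C^k\le C(e+\eta n)^{1/2}\le C'(1+\eta n/\ell)$.

Using the better choice for the given population proves the claim. $\blacksquare$

**Proof of Theorem 2.** Let $\tau^-$ be the largest score strictly below $\tau_\varepsilon$, or $-\infty$ if there is none. This threshold is permutation-invariant, and $L(\tau^-)>\varepsilon$. If $L(\hat\tau)>\varepsilon$, then $\hat\tau<\tau_\varepsilon$. Since $\hat L$ is constant on $[\tau^-,\tau_\varepsilon)$, this forces $\hat L(\tau^-)\le\varepsilon$. By Theorem 1(i), that event has probability at most $\alpha$, which proves (3).

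Outside this event, our sets contain the sets $\hat C_i(\tau_\varepsilon)$. The latter treat the points symmetrically, so they miss $F_i$ for an expected fraction of at most $\varepsilon$ of the points. This gives the marginal bound.

The containment claim follows from Theorem 1(ii). Finally, $\Delta(\eta)\le2\varepsilon N/m^*\le4\varepsilon m/m^*$, which gives the last statement. $\blacksquare$

### A1.3 Optimality of the Horizon

Both lower bounds rest on the following construction. In it, the features are independent of the labels and have any fixed law.

**Lemma A2.** *There are absolute constants $c,C$ such that, if $\eta\in[0,1]$, $n\ge C$ and $t\ge C\ell$, then there are a number $z\ge cN\min\{1,\Delta(\eta)\}$ and two priors on label distributions $P$ with the following properties. Write $\mathbb P_0,\mathbb P_1$ for the resulting joint laws of $P$ and $N$ i.i.d. labels.*

*(a) The laws of $(Y_1,\dots,Y_n)$ under $\mathbb P_0$ and $\mathbb P_1$ are within $0.01$ in total variation.*

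*(b) Under $\mathbb P_0$, each of the events $\mathbb E_P[L^\circ]\le\eta$ and $N-K\le z/2$ has probability at least $0.99$.*

*(c) Let $Z$ count the classes that consist of exactly two points, both of them test points. Then $\mathbb P_1[Z\ge z]\ge0.99$.*

**Proof.** *Moment matching.* Put

$$h=2/t,\qquad k=\lceil12\ell\rceil,\qquad s=24kh.$$

Taking $C$ large makes $s$ as small as we wish. A. A. Markov's inequality states that a polynomial $p$ of degree at most $k$ satisfies $\|p'\|_\infty\le(2k^2/x)\|p\|_\infty$ on $[0,x]$. With $x=k/12\ge1$, this gives $|p(h)-p(0)|\le s\|p\|_\infty$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma^*$ on $[0,k/12]$, with total variation $\|\sigma^*\|\le s$, such that $\int p\,d\sigma^*=p(h)-p(0)$ for all such $p$.

Let $\kappa=10^{-3}$. Take whichever of the following two choices has the larger $J$:

$$(\sigma,J)=\big(0,\ \kappa\min\{N,t^2\}\big)\qquad\text{or}\qquad(\sigma,J)=\big(\sigma^*,\ \kappa\min\{N,\eta N/s\}\big).$$

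Then $J\ge cN\min\{1,\Delta(\eta)\}$ and $J\|\sigma\|\le\kappa\eta N$. Also $J\ge\kappa t$, which is as large as we wish.

*The priors.* A finite measure $\gamma$ on $[0,\infty)$ defines a random label distribution as follows. Class rates form a Poisson process on $(0,\infty)$ with intensity $\gamma(d\lambda)/\lambda$. Each class receives an independent uniform name in $(0,1)$. A further component, of rate $\gamma(\{0\})$, produces uniform labels that almost surely never repeat. All rates are divided by their sum $\Lambda$, which has mean $\gamma([0,\infty))$. We use

$$\gamma_0=2n\,\delta_0+Jh(\delta_0+\sigma_+),\qquad\gamma_1=2n\,\delta_0+Jh(\delta_h+\sigma_-).$$

In both cases $\Lambda\ge2n=Nh$.

*(a)* Draw $\mathrm{Poi}(\Lambda)$ labels. By the marking theorem, the numbers of labels seen exactly $j$ times, for $j\ge1$, are independent Poisson variables with means

$$\int\frac{e^{-\lambda}\lambda^{j-1}}{j!}\,\gamma(d\lambda).$$

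Given these numbers, the sample has the same law under both priors. With $\nu=\delta_h-\delta_0-\sigma$, the total variation distance between the two samples is therefore at most

$$\zeta=Jh\sum_{j\ge1}\Big|\int\frac{e^{-\lambda}\lambda^{j-1}}{j!}\,\nu(d\lambda)\Big|.$$

For the first choice of $(\sigma,J)$, we have $\zeta\le2Jh^2\le8\kappa$.

For the second choice, the moments $\nu_d=\int\lambda^d\,d\nu$ vanish for $d\le k$, and satisfy $|\nu_d|\le2s(k/12)^d$ for $d>k$. Expanding the exponential and using $d!\ge(d/e)^d$ gives

$$\zeta\le Jh\sum_{d>k}\frac{2^d|\nu_d|}{d!}\le2Jhs\sum_{d>k}(e/6)^d\le4\kappa\,\eta n\,2^{-k}\le4\kappa.$$

Each sample contains at least $n$ labels except with probability $e^{-n/4}$. The first $n$ labels thus have laws within $8\kappa+2e^{-n/4}\le0.01$.

*(b)* The quantity $N-K=NL^\circ$ is at most the number of points that fall in classes of positive rate. Under $\mathbb P_0$, this number has mean at most

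$$\frac{N\cdot Jh\|\sigma\|}{2n}=J\|\sigma\|\le\min\{\kappa\eta N,\ Js\}.$$

By Markov's inequality, $\mathbb E_P[L^\circ]\le\eta$ with probability at least $1-\kappa$, and $N-K\le100Js$ with probability at least $0.99$.

*(c)* Under $\mathbb P_1$, the variable $\Lambda-2n$ has mean at most $2Jh\le4\kappa n$. Hence $\Lambda\le4n$ with probability at least $1-2\kappa$. With probability $1-O(1/J)$, at least $\lceil J/2\rceil$ classes have rate $h$. On these two events, fix $\lceil J/2\rceil$ such classes. Each has probability $p\in[1/(2N),1/N]$, and is counted by $Z$ with probability

$$\binom m2p^2(1-p)^{N-2}\ge c.$$

Redrawing one label changes the number of these classes counted by $Z$ by at most two, and changes it with probability $O(J/N)$. By the Efron–Stein inequality, this number has variance $O(J)$. Thus $\mathbb P_1[Z\ge c_1J]\ge0.99$ for an absolute constant $c_1$, once $J$ is large.

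Set $z=c_1J$ and take $C$ large enough that $100s\le c_1/2$. This also completes (b). $\blacksquare$

**Proof of Theorem 3.** The assumptions give $n\ge C$ and $\Delta(\eta)\ge C\varepsilon$. Since $\ell\le1+\eta n\le2\varepsilon n$, they also give $t\ge C\ell/2$. For $C$ large enough, Lemma A2 applies and $z\ge100\,\varepsilon N$.

Let $\rho$ be the fraction of ordered pairs $(i,j)$ of distinct test points with $j\in\hat C_i$. Let $\rho'$ be the same fraction among the $2Z$ ordered pairs of distinct points in the classes counted by $Z$.

The test labels are exchangeable conditionally on $Z$, on the method's input, and on its randomization. Hence $\rho'$ has conditional mean $\rho$ whenever $Z\ge1$. Each of the $2Z$ pairs that is missed contributes $1/(2N)$ to (2), so

$$L\ge(1-\rho')Z/N.$$

The events $L\le\varepsilon$ and $Z\ge z$ therefore force $\rho'\ge0.99$. By validity and Lemma A2(c),

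$$\mathbb E_1[\rho]\ge0.99\,(0.75-0.01)>0.73.$$

The variable $\rho\in[0,1]$ depends only on the method's input and randomization. By Lemma A2(a) and (b), its expectation under $\mathbb P_0$, restricted to the event $\mathbb E_P[L^\circ]\le\eta$, exceeds $0.71$. Some such $P$ therefore has $\mathbb E_P[\rho]\ge0.71$. Under this $P$, the expected average set size is at least $0.71\,m(m-1)/N\ge N/2$. $\blacksquare$

**Proof of Theorem 5.** Since $K_n$ is observed, we may regard the interval as one for $N-K=D$. Under $\mathbb P_0$, it meets $[0,z/2]$ with probability at least $0.74$. Under $\mathbb P_1$, it meets $[z,\infty)$ with probability at least $0.74$, and so it does under $\mathbb P_0$ with probability at least $0.73$.

With $\mathbb P_0$-probability at least $0.46$, both events occur and $\mathbb E_P[D]\le\eta N$. For some such $P$, the length is therefore at least $z/2$ with probability at least $1/3$. $\blacksquare$

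### A1.4 Prediction Sets for the Entire Labeling

**Proof of Theorem 4.** Let $L$ and $L'$ be the two losses bounded by $\hat L$ and $\hat L'$. Each block $B$ of either partition is cut by the other partition into cells, of sizes $a_1\ge a_2\ge\cdots$. Put $e_B=|B|-a_1$. The number of missed pairs is $A_B=|B|^2-\sum_ra_r^2$. Since $a_1^2\le\sum_ra_r^2\le a_1|B|$,

$$e_B\le A_B/|B|\le2e_B.$$

Deleting all but a largest cell from every block of both partitions makes them agree. Hence $D$ is at most the sum of $e_B$ over both partitions. Conversely, after an optimal deletion, what remains of each block lies in one cell. Hence the sum of $e_B$ over either partition is at most $D$. It follows that

$$D\le N(L+L'),\qquad\max\{L,L'\}\le2D/N.$$

Coverage now follows from Theorem 1(i). If $\eta\le1/2$, the bound on $\hat R$ follows from Theorem 1(ii) at level $2\eta$, because $\Delta(2\eta)\le2\Delta(\eta)$. If $\eta>1/2$, it follows from $\hat R\le2N$. $\blacksquare$

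**Proof of Theorem 6.** Split the resample by fair coins into two independent samples, each of rate $\omega'=1/(4t)$. Fix a minimum vertex cover $\mathcal Z$ of the error graph.

*Step 1: removing points with many errors.* This step uses two known properties of random greedy independent sets [22, 23], which we prove for completeness. Give the draws of the first sample independent uniform times in $[0,\omega']$. Initially all vertices are alive. Whenever an alive vertex is drawn, remove all its alive neighbors. Let $H$ be the final set of removed vertices. Whether a reference point lies in $H$ can be read from the observed subgraph.

Let $E_u$ be the number of edges between alive vertices at time $u$, and put $E=E_{\omega'}$. An alive vertex is removed at a rate equal to its number of alive neighbors. The total removal rate is therefore $2E_u$, and the rate within $\mathcal Z$ is at least $E_u$. Thus $\int_0^{\omega'}\mathbb E[E_u]\,du\le D$. Since $E_u$ is nonincreasing,

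$$\mathbb E|H|\le2D,\qquad\mathbb E[E]\le4tD.\tag{A1}$$

A vertex that survives with more than $x$ alive neighbors had removal rate above $x$ throughout. This has probability at most $e^{-\omega'x}$. With probability at least $1-\alpha/8$, all degrees $d_v$ in the surviving graph therefore satisfy

$$\omega'd_v\le\log(8N/\alpha).\tag{A2}$$

*Step 2: weighting the surviving errors.* Condition on a first sample satisfying (A2), and fix an integer $1\le k\le\sqrt t$. For each unordered pair $f$ of draws from the second sample that forms a surviving edge, let $r_f$ count the other draws adjacent, in the surviving graph, to either endpoint. Define

$$T'_k=(\omega')^{-2}\sum_f\big(q_{r_f}+1/k\big).$$

For a surviving edge $uv$, let $d_{uv}$ be the size of the union of the two neighborhoods. By the Mecke formula [24], $T'_k$ has mean

$$\mu'_k=\sum_{uv}\varphi_k(\omega'd_{uv})+E/k.$$

At most $2E\omega'k\le E/k$ surviving vertices have degree at least $1/(\omega'k)$. Every surviving edge that avoids them has $\omega'd_{uv}\le2/k$, and contributes at least $c$ to $\mu'_k$. Taking $H$, these vertices, and one endpoint of each remaining edge gives a vertex cover. Hence

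$$D\le|H|+C\mu'_k.\tag{A3}$$

In the other direction, $d_{uv}\ge d_v$. By Lemma 1, the edges at any $v\in\mathcal Z$ contribute at most $Cd_v\min\{1,(k\omega'd_v)^{-2}\}\le Ct/k$ to the sum defining $\mu'_k$. Hence

$$\mu'_k\le(CtD+E)/k.\tag{A4}$$

*Step 3: concentration.* The Poincaré inequality [24] states that a function $\Phi$ of independent $\mathrm{Poi}(\omega')$ counts has variance at most $\omega'\sum_v\mathbb E[(\Phi^{+v}-\Phi)^2]$. Here $\Phi^{+v}$ is its value after adding one draw of $v$.

Suppose a surviving vertex $v$ has $\hat d_v$ neighboring draws in the surviving graph. Adding $v$ creates $\hat d_v$ new terms. It changes an existing term $f$ only if $r_f\le2k-2$ and an endpoint of $f$ is one of these neighbors. Such an endpoint lies on at most $2k-1$ sampled edges. The change in $T'_k$ is thus at most $C^kt^2\hat d_v$.

Since $\hat d_v\sim\mathrm{Poi}(\omega'd_v)$, the bounds (A2) and $E\le k\mu'_k$ give

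$$\mathrm{Var}(T'_k)\le C_\alpha C^kt^2(\log N)\,\mu'_k.$$

Let $\hat H$ be the number of second-sample draws in $H$, divided by $\omega'$. It has mean $|H|$ and variance $4t|H|$. By Chebyshev's inequality and a union bound, there is an absolute constant $C_1$ such that, with probability at least $1-\alpha/8$,

$$\big|\hat H-|H|\big|\le\frac{|H|}2+C_\alpha t,\qquad|T'_k-\mu'_k|\le\frac{\mu'_k}2+C_\alpha C_1^kt^2\log N\quad\text{for all }k\le\sqrt t.$$

By (A3), for a large enough constant $C'_\alpha$, a valid bound is

$$\hat R=N\wedge C'_\alpha\Big[\hat H+\min_{1\le k\le\sqrt t}\big\{|T'_k|+C_1^kt^2\log N\big\}\Big].$$

Now suppose that $D\le\eta N$, $\eta n\ge(\log N)^2$ and $t\ge\ell^2$. Take $k=\lceil c_0\ell\rceil\le\sqrt t$, with $c_0\le1/2$ small enough that

$$C_1^k\log N\le C(\eta n)^{3/4}\le C'\eta n/\ell.$$

By (A1) and Markov's inequality, $|H|\le C_\alpha D$ and $E\le C_\alpha tD$ except with probability $\alpha/4$. Combining these bounds with (A4) gives $\hat R\le C_\alpha N\eta t/\ell$. $\blacksquare$

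**Proof of Proposition 1.** We adapt the minimum-distance idea of Yatracos [25]. For $a\ne a'$, consider the graph of pairs on which $\hat\Pi_a$ and $\hat\Pi_{a'}$ disagree. Choose a maximal matching $\mathcal M_{aa'}=\mathcal M_{a'a}$ in it uniformly at random. This choice is symmetric in the points, so we may treat it as part of the fixed population.

Let $W_{aa'}$ count the pairs of $\mathcal M_{aa'}$ on which $\hat\Pi_a$ is wrong. These pairs are disjoint, so $W_{aa'}\le d(\Pi,\hat\Pi_a)$. Exactly one of the two clusterings is wrong on each matched pair, and the endpoints of the matching cover all disagreements. Therefore

$$d(\hat\Pi_a,\hat\Pi_{a'})\le2(W_{aa'}+W_{a'a}).$$

Within one matching, the pairs have both endpoints in the resample independently, each with probability $(1-e^{-\omega})^2\ge c/t^2$. Let $\hat W_{aa'}$ be the number of such observed pairs on which $\hat\Pi_a$ is wrong, divided by this probability. By Chernoff's inequality and a union bound, with probability at least $1-\alpha/2$,

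$$W_{aa'}/2-r\le\hat W_{aa'}\le2W_{aa'}+r\quad\text{for all }a\ne a',\qquad r=C_\alpha t^2\log M.$$

Select $\hat a$ to minimize $\max_{a'\ne a}\hat W_{aa'}$. Let $a^*$ be a best clustering, at distance $D^*$ from $\Pi$, and suppose $\hat a\ne a^*$. Then $\hat W_{\hat aa^*}\le2D^*+r$, so $W_{\hat aa^*}\le4D^*+4r$. It follows that $d(\hat\Pi_{\hat a},\hat\Pi_{a^*})\le10D^*+8r$.

The distance $d$ satisfies the triangle inequality, by taking unions of deleted sets. Hence $d(\Pi,\hat\Pi_{\hat a})\le11D^*+8r$, and dividing by $N=tn$ completes the proof. $\blacksquare$
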